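# Nonlinearity sparseness with dependent covariates: the h-index of the design as effective dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bounded regression functions that are affine in each covariate separately, apart from a fixed number of covariates in which they are Lipschitz. All $d$ covariates may be relevant, and they may interact at every order. We ask how many observations are needed to reach a fixed small mean square error when the covariates are dependent. The answer is governed by the *h-index* of the design, the largest $h$ such that $h$ eigenvalues of its (latent) covariance matrix are at least $h$.

For a Gaussian copula with any correlation matrix, and with continuous marginal densities bounded away from zero and infinity, we find the logarithm of the minimax sample size up to constant factors. It is an explicit function of the eigenvalues, of order between $h$ and $h\log d$, and it is attained without knowledge of the design. Uniformly consistent estimation over these designs is possible if and only if $d=o(\log^2 n)$. For every known log-concave design that stays a fixed distance from the boundary of the domain, the same logarithm has order between $h$ and $h\log^4 d$. The proof uses a decomposition of log-concave laws that pays only for their large eigenvalues. The estimators are not claimed to be computationally efficient.

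**Keywords:** multivariate nonparametric regression, dependent design, minimax sample size, Gaussian copula, log-concave distribution.

**AMS classifications:** 62G08, 62C20, 52A23.

## 1. Introduction

Consider $n$ independent observations from the model

$$Y_i=m(X_i)+\varepsilon_i, \tag{1}$$

where $X_i$ has law $P$ on $[-1,1]^d$, $d\ge2$, and $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $X_i$. Following Giordano and Parrella (2014), we call a covariate *linear* if $m$ is affine in it when the others are held fixed. For instance, all the covariates of $x_1x_2\cdots x_d$ are linear. Let $\mathcal M_k$ be the class of functions bounded by one that have at most $k$ nonlinear covariates and are 1-Lipschitz in each of those. The number $k$ is fixed, and the set $J$ of nonlinear covariates is unknown.

The object of study is the minimax sample size

$$n_P(\delta)=\min\Big\{n\ge1:\ \inf_{\hat m}\sup_{m\in\mathcal M_k}E\|\hat m-m\|_P^2\le\delta\Big\},$$

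where $\|\cdot\|_P$ is the norm of $L^2(P)$.

Building on the RODEO of Lafferty and Wasserman (2008), Giordano and Parrella (2014) argued that only the nonlinear covariates cause the curse of dimensionality. Their oracle rate requires a uniform design. For other designs they transform the marginals, after which their rate depends on all the relevant covariates. This transformation also leaves the dependence in place. The later method of Giordano et al. (2020) allows many covariates, of which a relatively small number are relevant.

For $k=0$ and independent covariates, Chen et al. (2024) showed that $d^{O(\log(1/\delta))}$ observations suffice. They also exhibited a dependent design under which learning is exponentially hard, and asked about the distributions between these extremes. For Lipschitz regression under isotropic log-concave designs, Bizeul and Klartag (2025) proved lower bounds, and matched them when polynomials approximate at the Gaussian rate. Bizeul (2026) established that rate for strongly log-concave laws. These bounds use one scale for all directions, whereas a single common factor already makes the largest variance of order $d$.

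This paper determines when dependence brings the curse of dimensionality back. Its contributions are the following.

- For Gaussian copulas with regular marginals and arbitrary correlation, we identify $\log n_P(\delta)$ up to constants for each fixed small $\delta$. If the median eigenvalue is bounded below, the constants are also uniform in small $\delta$. The estimator needs to know neither the design nor $J$.
- The worst of these designs requires $\log n$ of order $\log(1/\delta)+\sqrt{d\log(1/\delta)}$. Thus correlation alone can raise the sample size from polynomial in $d$ to $e^{c\sqrt d}$, even with uniform marginals and no nonlinear covariate.
- For every known log-concave design on a slightly smaller cube, the h-index determines $\log n_P(\delta)$, for fixed small $\delta$, up to a factor of order $\log^4d$.
- We show that a compactly supported log-concave law is a mixture of log-concave laws, each with covariance at most $Cs\log d$, at an information cost that involves only the eigenvalues larger than $s$.

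Section 2 collects basic facts, and section 3 introduces the effective dimension. Section 4 describes the estimator. Section 5 gives the results for Gaussian copulas, and section 6 treats log-concave designs. The appendices contain the formal assumptions and all proofs.

## 2. Fundamentals of separately affine functions

Given $X$, let $Z\in\{-1,1\}^d$ have independent coordinates with $E(Z_j\mid X)=X_j$. We call $Z$ the *rounding* of $X$. The members of $\mathcal M_0$ are exactly the functions $x\mapsto E\{g(Z)\mid X=x\}$ with $|g|\le1$.

For $S\subseteq\{1,\dots,d\}$, write $\partial_S=\prod_{j\in S}\partial/\partial x_j$. A separately affine $f$ satisfies $f(z)=\sum_S\partial_Sf(x)\prod_{j\in S}(z_j-x_j)$. By orthogonality,

$$E\{f(Z)^2\mid X=x\}=\sum_S\{\partial_Sf(x)\}^2\prod_{j\in S}(1-x_j^2). \tag{2}$$

For independent covariates, (2) at $x=EX$ shows that interactions of high order are negligible. This is the argument of Chen et al. (2024). It fails under dependence: if all covariates coincide, an interaction of high order is a univariate polynomial of high degree.

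We write $\mathcal E(\mathcal F,P,u)$ for the logarithm of the least number of sets of $L^2(P)$-diameter at most $u$ that cover a class $\mathcal F$. The positive constants $c,C,\delta_0$ depend only on $\sigma$, $k$ and the design constants $\kappa,\eta$ below. The symbol $\asymp$ denotes equality up to such constants. The standard normal density and distribution function are $\varphi$ and $\Phi$.

## 3. The effective dimension of a design

Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of a covariance matrix. Its *h-index* is

$$h=\max\{r:\lambda_r\ge r\},$$

with $h=1$ if $\lambda_1<1$. A finer quantity is

$$H(t)=\inf_{s\ge1}\Big\{st+\sum_{i=1}^d\beta(s/\lambda_i)\Big\},\qquad \beta(x)=-\log(1-e^{-x}),$$

where zero eigenvalues contribute zero. The function $H$ is increasing, $H(t)\ge t$, and $H(at)\le aH(t)$ for $a\ge1$. Summing $\exp\{s(t-\sum_i\alpha_i/\lambda_i)\}$ over multi-indices gives

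$$\#\Big\{\alpha\in\mathbb N_0^d:\sum_i\alpha_i/\lambda_i\le t\Big\}\le e^{H(t)}, \tag{3}$$

where $\alpha_i=0$ whenever $\lambda_i=0$.

**Lemma 1 (size of the effective dimension).** *For every correlation matrix and every $t\ge1$:*

1. *$c(h+\log d)\le H(1)\le Ch\log(ed/h)$.*
2. *If $\lambda_{\lceil d/2\rceil}\ge1/\kappa$, then $H(t)\ge ct\log(e+d/t)$.*
3. *$H(t)\le t+2\sqrt{dt}$, and some correlation matrix has $H(t)\ge c(t+\sqrt{dt})$.*

| Eigenvalues | Order of $H(1)$ |
|---|---|
| All bounded | $\log d$ |
| $r$ of order $d/r$, the others bounded, $1\le r\le d^{1/3}$ | $r\log d$ |
| $\lambda_i$ of order $(d/i)^\gamma$, with fixed $0<\gamma<1$ | $d^{\gamma/(1+\gamma)}$ |
| Worst case | $\sqrt d$ |

Table 1: The effective dimension of some correlation matrices. Constants depend on those in the first column.

## 4. The estimation method

The estimator aggregates a finite list of candidates by the progressive mixture rule (Yang and Barron, 1999; Catoni, 2004). Fix a small $u>0$.

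1. Split the possible designs into finitely many groups. Within a group, $\|f-f'\|_P^2$ should vary by at most $u^2$ for all $f,f'\in\mathcal M_k$. A known design forms a single group.
2. In each group, take a design that minimizes $\mathcal E(\mathcal M_k,P,u)$. Pick one function from each set of its minimal cover.
3. Give equal prior weight to the groups, and equal weight to the candidates within a group.
4. Average the Bayes predictive densities of $Y$ given $x$ based on the first $0,1,\dots,n$ observations. Call the result $\bar p(y\mid x)$.
5. Define $\hat m(x)\in[-1,1]$ by $\Phi\{\hat m(x)/\sigma\}=\int_0^\infty\bar p(y\mid x)\,dy$.

The main work is to bound the size of the covers and to prove matching lower bounds.

## 5. Theoretical results

Here the design is a Gaussian copula. That is, $X_j=F_j^{-1}\{\Phi(W_j)\}$ with $W\sim N(0,R)$, and each $F_j$ has a continuous density on $[-1,1]$ between $1/\kappa$ and $\kappa$. The correlation matrix $R$ is arbitrary and may be singular. The quantities $h$ and $H$ are those of $R$.

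**Theorem 1 (minimax sample size and oracle property).** *Assume (A1)–(A3) of Appendix A. For $\delta\le\delta_0$ and $t=\log(1/\delta)$,*

$$cH(t)\le\log n_P(\delta)\le C\{H(t)+t\log(e+d/t)\}. \tag{4}$$

*Moreover, there is an estimator that does not depend on $R$, the marginals or $J$, and whose risk is at most $\delta$ whenever $\log n$ exceeds the right side of (4).*

**Corollary 1 (sharp orders).** *Under the same assumptions:*

1. *For fixed $\delta\le\delta_0$, $\log n_P(\delta)\asymp H(1)$, with constants that may also depend on $\delta$.*
2. *If $\lambda_{\lceil d/2\rceil}\ge1/\kappa$, then $\log n_P(\delta)\asymp H(t)$ uniformly in $\delta\le\delta_0$.*
3. *The supremum of $\log n_P(\delta)$ over the designs in (A3) has order $t+\sqrt{dt}$. Estimation that is consistent uniformly over $\mathcal M_k$ and these designs is possible if and only if $d=o(\log^2n)$.*

**Remark 1:** The largest eigenvalue is a poor guide to the difficulty. By Table 1, one common factor of variance of order $d$ leaves the sample size polynomial in $d$. In contrast, $\sqrt d$ factors of variance $\sqrt d$ make it exponential in $\sqrt d$.

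**Remark 2:** The lower bound uses only functions in $\mathcal M_0$ and holds with uniform marginals. Making the marginals uniform is therefore not enough to recover the behaviour of the uniform design.

## 6. Extension to log-concave designs

We now drop the Gaussian structure. Suppose that $P$ has a log-concave density supported in $[-1+\eta,1-\eta]^d$, for a fixed $\eta>0$. This includes the uniform law on any convex body in that cube. Chen et al. (2024) use the same margin. In this section $h$ is the h-index of $\mathrm{Cov}(X)$.

**Theorem 2 (log-concave designs).** *Assume (A1), (A2) and (A4). For $\delta\le\delta_0$,*

$$ch\le\log n_P(\delta)\le C\,h\,\delta^{-1}\log^4(d/\delta).$$

*The estimator uses $P$. The upper bound also holds for the class of all Euclidean 1-Lipschitz functions bounded by one, and for that class no margin is needed.*

It is natural to try conditioning on the first $h$ principal components. This controls the average of the conditional covariance matrices, but we need to control each of them. The next result does so by conditioning adaptively. Here $I$ denotes mutual information.

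**Theorem 3 (decomposition).** *Let $X$ have a compactly supported log-concave density on $\mathbb R^d$, $d\ge2$, with covariance eigenvalues $\lambda_i$. For every $s>0$ there is a countably valued random variable $V$, jointly distributed with $X$, such that each conditional law of $X$ given $V=v$ has a log-concave density,*

$$\|\mathrm{Cov}(X\mid V=v)\|_{op}\le Cs\log d,\qquad I(X;V)\le8\sum_{i:\lambda_i>s}\log(1+\lambda_i/s).$$

*The constant $C$ is universal.*

**Remark 3:** The closest decomposition we know is that of Eldan (2020), which applies to general laws and bounds averaged conditional covariances. Our proof uses the linear tilts of stochastic localization (Eldan, 2013; Chen and Eldan, 2022) and a trace potential, a device also used by Guan (2024). The new point is the choice of potential. It vanishes on small eigenvalues, and its decrease pays both for the information revealed and for any large eigenvalues that the conditioning creates.

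**Remark 4:** We do not claim that the logarithmic factor or the dependence on $\delta$ in Theorem 2 is sharp. Unknown log-concave designs are not covered. Theorems 1 and 2 concern integrated risk, and do not give pointwise rates or confidence bands.

## A. Assumptions and proofs

**(A1)** Model (1) holds with a known $\sigma>0$.

**(A2)** $m\in\mathcal M_k$ for a fixed $k\ge0$.

**(A3)** $X_j=T_j(W_j)$, where $W\sim N(0,R)$, $R$ is a correlation matrix and $T_j=F_j^{-1}\circ\Phi$. Each $F_j$ has a continuous density on $[-1,1]$ with values in $[1/\kappa,\kappa]$, for a fixed $\kappa\ge2$.

**(A4)** $P$ has a log-concave density supported in $[-1+\eta,1-\eta]^d$, for a fixed $\eta\in(0,1)$.

Under (A3),

$$\varphi/\kappa\le T_j'\le\kappa\varphi,\qquad 1-T_j^2\ge\Phi(1-\Phi)/\kappa^2\ge\varphi^2/\kappa^2. \tag{5}$$

The last step is Cauchy–Schwarz, since $\varphi(w)=\mathrm{Cov}(G,1\{G>w\})$ for a standard normal $G$.

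Theorems 2 and 3 use three published results, all with universal constants. A vector is *isotropic* if it has mean zero and identity covariance.

**(F1)** (Klartag, 2023.) If $\xi$ is isotropic and log-concave in $\mathbb R^d$, $d\ge2$, then $\mathrm{Var}f(\xi)\le C\log d\;E|\nabla f(\xi)|^2$ for locally Lipschitz $f$.

**(F2)** (Klartag and Lehec, 2022, section 5, combined with (F1).) For such a $\xi$ and an independent Brownian motion $B$,

$$\Pr\{\|\mathrm{Cov}(\xi\mid s\xi+B_s)\|_{op}\ge2\}\le e^{-1/(Cs)},\qquad 0<s\le 1/(C\log^2d).$$

**(F3)** (Klartag and Lehec, 2025.) A log-concave density on $\mathbb R^r$ with covariance $\Sigma$ is at most $C^r(\det\Sigma)^{-1/2}$.

For every design, the usual two-point argument with constant functions gives

$$n_P(\delta)\ge c/\delta,\qquad\delta\le\delta_0. \tag{6}$$

**Proof of Theorem 1.**

*Upper bound.* We first reduce to $k=0$. For $k\ge1$, divide the range of $x_J$ into at most $B=\lceil4k/u\rceil^k$ equal cubes, and freeze $x_J$ at the centre of each cube. This changes $m$ by at most $u/4$ and yields at most $B$ members of $\mathcal M_0$. Hence

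$$\mathcal E(\mathcal M_k,P,u)\le k\log d+B\,\mathcal E\big(\mathcal M_0,P,u/(2\sqrt B)\big).$$

Take $u=c\sqrt\delta$. Lemma 3 with $\ell=\lceil Ct\rceil$ gives

$$\mathcal E(\mathcal M_k,P,u)\le\exp[C\{H(t)+t\log(e+d/t)\}]. \tag{7}$$

Next we form the groups of section 4. Put two designs in the same group only if the entries of $R^{1/2}$ differ by at most $w$, and the quantile functions differ by at most $w$ in supremum norm. The quantile functions are $\kappa$-Lipschitz, so $\exp(Cd^2/w)$ groups suffice.

Couple two designs in a group by writing $W=R^{1/2}G$ with the same standard normal $G$. Then $E|X-X'|_1\le Cd^2w$. For $f,f'\in\mathcal M_k$, the function $(f-f')^2$ is 8-Lipschitz in the $\ell_1$ norm. So $w=cu^2/d^2$ meets the requirement of step 1.

For every $P$ and $m$, some candidate $f$ then has $\|f-m\|_P^2\le2u^2$ and a prior weight $\pi$ with

$$\log(1/\pi)\le Cd^4/u^2+\mathcal E(\mathcal M_k,P,u).$$

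Since $t+\log d\le2t\log(e+d/t)$, Lemma 2 and (7) prove the upper bound and the last assertion of the theorem.

*Lower bound.* Let $c_1\le1/16$ and $C_1\ge1$ be as in Lemmas 5 and 6. Define $\tau$ by $\delta=c_1e^{-4\tau}$, and put $L=\log n_P(\delta)$. If $\delta_0$ is small, then $\tau\ge2C_1$, $t\le5\tau$ and, by (6), $L\ge\tau$. The two lemmas give

$$\sum_{i\le r}\log\frac{\tau\lambda_i}{C_1r}\le C_2L\quad\text{if }\lambda_r>0, \tag{8}$$

$$q\log\frac r{C_1q}\le C_2L\quad\text{if }r\ge\tau\text{ and }C_1\le q\le\tau\lambda_r. \tag{9}$$

We first show that $\log d\le CL$. If $\lambda_1\ge\sqrt d$, use (8) with $r=1$. Otherwise $\lambda_r\ge1/2$ for $r=\lceil\sqrt d/2\rceil$, because the trace is $d$. Then either $r<\tau\le L$, or (9) applies with $q=C_1$. Each case gives the claim.

Put $C_3=\max(C_1,2C_2)$ and $r_0=\lceil eC_1C_3L\rceil$. For $r_0<r\le d$, let

$$x_r=\log(er/r_0),\qquad q=\max(C_1,\,2C_2L/x_r).$$

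Then $q\le C_3L$, so $q\log\{r/(C_1q)\}\ge qx_r\ge2C_2L$. By (9), we must have $\tau\lambda_r<q$. Since $x_r\le\log(ed)\le CL$, this gives $\tau\lambda_r\le C_4L/x_r$ for some $C_4\ge1$.

Choose $s=2C_4L/\tau\ge1$. As $\beta(x)\le2e^{-x}$ for $x\ge1$,

$$\sum_{r>r_0}\beta(s/\lambda_r)\le2\sum_{r>r_0}\Big(\frac{r_0}{er}\Big)^2\le r_0.$$

For $i\le r_0$,

$$\beta(s/\lambda_i)\le\log(1+\lambda_i/s)\le C+\log_+\frac{\tau\lambda_i}{C_1r_0}.$$

Let $r\le r_0$ be the number of these indices for which the last term is positive. By (8) with this $r$, those terms sum to at most $C_2L$. Altogether $H(\tau)\le CL$, and so $H(t)\le5H(\tau)\le CL$. □

**Proof of Corollary 1.** For part 1, use $H(1)\le H(t)\le tH(1)$ and $\log d\le CH(1)$. Part 2 and the order in part 3 follow from Lemma 1, since $t\log(e+d/t)\le C(t+\sqrt{dt})$.

If $d=o(\log^2n)$, apply the estimator of Theorem 1 with $t\to\infty$ slowly. If $d\ge a\log^2n$ along a subsequence, for some $a>0$, then $c\sqrt{dt}>\log n$ there for a large fixed $t$. The worst risk then exceeds $e^{-t}$. □

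**Proof of Theorem 2.** If $\lambda_h\ge h$, apply Lemma 5 with $r=h$ and $\tau=eC_1$. It gives $\log n_P(\delta)\ge h/4-C$. Together with (6), which also covers $h=1$, this proves the lower bound.

Let $\mathcal L$ be the class of 1-Lipschitz functions on $\mathbb R^d$ bounded by one. By (2), applied with $x_J$ fixed, every $m\in\mathcal M_k$ satisfies $|\nabla m|^2\le k+1/\eta$ almost everywhere on the smaller cube. So it agrees there with a fixed multiple of a member of $\mathcal L$. By Lemma 2, it suffices to show that

$$\mathcal E(\mathcal L,P,Cu)\le\exp\{Chu^{-2}\log^4(d/u)\},\qquad 0<u\le1/2, \tag{10}$$

for every log-concave density on $[-1,1]^d$.

At most $h$ eigenvalues exceed $2h$, and none exceeds $d$. Theorem 3 with $s=2h$ gives conditional laws $P_v$ with covariance at most $Ch\log d$, and $I=I(X;V)\le8h\log(1+d)$.

We now reduce the mixture to finitely many terms by the soft covering argument of Han and Verdú (1993). Let $\iota(x,v)=(dP_v/dP)(x)$. Then $E\log_+\iota(X,V)\le I+1$. Draw $v_1,\dots,v_N$ independently from the law of $V$, and split $\iota$ at a level $B>1$. The lower part has variance at most $B$, and the upper part is controlled by Markov's inequality. Thus

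$$E\int\Big|\frac1N\sum_{i=1}^N\iota(x,v_i)-1\Big|\,dP(x)\le\sqrt{B/N}+\frac{2(I+1)}{\log B}.$$

Take $\log B=(I+1)/u^2$ and $N=\lceil B/u^4\rceil$. Some mixture $\bar P=N^{-1}\sum_iP_{v_i}$ is then within $3u^2$ of $P$ in $L^1$. Squared distances between members of $\mathcal L$ under $P$ and $\bar P$ differ by at most $Cu^2$.

Intersecting covers for the $N$ components gives

$$\mathcal E(\mathcal L,\bar P,Cu)\le\sum_{i=1}^N\mathcal E(\mathcal L,P_{v_i},Cu).$$

Lemma 7 with $\Lambda=Ch\log d$ now yields (10). □

**Proof of Theorem 3.** By scaling, take $s=1$.

We begin with an observation of Eldan (2013). Let $\xi$ be isotropic and log-concave, let $|\theta|=1$, and put $S=E\langle\theta,\xi\rangle\xi\xi^T$. By Cauchy–Schwarz and (F1),

$$\|S\|_{HS}^2=E\langle\theta,\xi\rangle\,\xi^TS\xi\le\{\mathrm{Var}(\xi^TS\xi)\}^{1/2}\le(C\log d)^{1/2}\|S\|_{HS}.$$

Fix $K=C'\log d\ge2$ so that $\|S\|_{HS}^2\le K/32$ always holds.

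*The potential.* Let $\chi$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$, with $0\le\chi'\le2$. Define $\psi=0$ on $(-\infty,1]$ and

$$\psi'(x)=\chi(x)\frac K{K+x}\quad(x>0),\qquad\Psi(A)=\mathrm{tr}\,\psi(A).$$

Then $0\le\psi(x)\le K\log(1+x)1\{x>1\}$ for $x\ge0$, and $x\psi'(x)\ge K/2$ for $x\ge K$. For $x>y>0$,

$$xy\,\frac{\psi'(x)-\psi'(y)}{x-y}\le xy\,\frac{\chi(x)-\chi(y)}{x-y}\le16. \tag{11}$$

Indeed, the middle term vanishes if $y\ge2$. If $y<2$, it is at most 16 for $x\le4$, and at most $2x/(x-2)\le4$ for $x>4$. By continuity, (11) extends to $x=y$.

*One step.* Suppose that the current conditional law $Q$ has mean $b$ and covariance $A$, with eigenvalues $a_1\ge\dots\ge a_d$ and $a_1\ge K$. Let $\theta$ be a unit top eigenvector, and put $l(x)=\langle\theta,x-b\rangle/\sqrt{a_1}$.

Reveal a random sign with conditional probabilities $\{1\pm\tau l(X)\}/2$, where $\tau>0$ is so small that $|\tau l|\le1/2$ on the support. Each sign has probability $1/2$. The new conditional laws are $(1\pm\tau l)Q$, which are log-concave. Bounding Kullback–Leibler divergence by chi-square divergence shows that the sign carries information at most $\tau^2$ about $X$.

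The new covariances are

$$A_\pm=A\pm\tau A^{1/2}SA^{1/2}-\tau^2a_1\theta\theta^T,$$

where $S$ is the matrix above for $\xi=A^{-1/2}(X-b)$ under $Q$. In an eigenbasis of $A$, the second-order expansion of a trace function gives

$$\frac{\Psi(A_+)+\Psi(A_-)}2-\Psi(A)=\tau^2\Big\{-a_1\psi'(a_1)+\frac12\sum_{i,j}a_ia_j\frac{\psi'(a_i)-\psi'(a_j)}{a_i-a_j}S_{ij}^2\Big\}+O(\tau^3).$$

By (11), the braces are at most $-K/2+8K/32=-K/4$. The remainder is uniform over all steps, because $\Psi$ is smooth and all the laws live on one bounded set. So for a single sufficiently small $\tau$, every step lowers the expected potential by at least $K\tau^2/8$.

*Iteration.* Repeat the step until $a_1<K$, and let $N$ be the number of steps. Since $\Psi\ge0$,

$$(K\tau^2/8)\,EN\le\Psi\{\mathrm{Cov}(X)\}.$$

In particular, $N$ is finite almost surely. Let $V$ be the string of revealed signs. The chain rule for information gives

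$$I(X;V)\le\tau^2EN\le8\sum_{\lambda_i>1}\log(1+\lambda_i).\qquad\square$$

## B. Lemmas

**Proof of Lemma 1.** We use

$$\max\{e^{-x},\log(1/x)\}\le\beta(x)\le\log(1+1/x)\le1/x,$$

together with $\beta(x)\le2e^{-x}$ for $x\ge1$.

For part 1, $\lambda_h\ge h$ gives $H(1)\ge\inf_s(s+he^{-s/h})\ge h$. If $\lambda_1\ge\sqrt d$, then $H(1)\ge\inf_s\{s+\log(\sqrt d/s)\}$. Otherwise at least $\sqrt d/2$ eigenvalues are at least $1/2$, and $H(1)\ge\inf_s(s+\sqrt d\,e^{-2s}/2)$. Both infima are at least $c\log d$.

For the upper bound, take $s=2h\log(ed/h)$. The indices $i>h$ have $\lambda_i<2h$ and contribute at most $h$. By concavity, the others contribute at most $h\log(1+d/h)$.

Part 2 follows from $H(t)\ge\inf_{s\ge1}(st+de^{-\kappa s}/2)$.

For the upper bound in part 3, take $s=1+\sqrt{d/t}$ and use $\beta(x)\le1/x$. The lower bound is immediate if $t>d$. Otherwise let $R$ consist of $r=\lfloor\sqrt{dt}\rfloor$ diagonal blocks of ones, each of size at least $d/(2r)$. With $x=2sr/d$, we get $H(t)\ge r\inf_{x>0}(x/2+e^{-x})\ge r/2$. □

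The same inequalities give Table 1. For the upper bounds, take $s=C\log d$ in the first two rows and $s=h$ in the third. The lower bound in the second row uses $\beta(x)\ge\log(1/x)$.

**Lemma 2 (aggregation).** *Let the candidates $f_i$ be bounded by one and have prior weights $\pi_i$. For every $P$ and every $|m|\le1$, the estimator in steps 4–5 of section 4 satisfies*

$$E\|\hat m-m\|_P^2\le C\min_i\{\|f_i-m\|_P^2+n^{-1}\log(1/\pi_i)\}.$$

**Proof.** The Bayes mixture density of $n+1$ responses is at least $\pi_i$ times their density under $f_i$. By the chain rule and convexity, the expected Kullback–Leibler divergence of the true conditional density from $\bar p$ is at most

$$\frac{\|f_i-m\|_P^2}{2\sigma^2}+\frac{\log(1/\pi_i)}{n+1}.$$

Apply Pinsker's inequality to the event $Y>0$, conditionally on $X$. The result follows because $\Phi(\cdot/\sigma)$ has derivative bounded below on $[-1,1]$. □

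**Lemma 3 (entropy under a Gaussian copula).** *Under (A3), for every integer $\ell\ge1$,*

$$\mathcal E(\mathcal M_0,P,4e^{-\ell/2})\le\exp[C\{H(\ell)+\ell\log(e+d/\ell)\}].$$

**Proof.** Put $\nu=e\kappa^4\ell$. We start with a standard Gaussian eigenvalue count; see Milman (2018) for related comparisons. Let $V\sim N(0,\Sigma)$ with $\Sigma\preceq R$, so that the eigenvalues of $\Sigma$ satisfy $\lambda_i'\le\lambda_i$. For a bounded $C^1$ function $g$ with bounded gradient, let $g_\alpha$ be the Hermite coefficients of $g(V)$ in the standardized principal components. Then

$$E|\nabla g(V)|^2\ge\sum_\alpha g_\alpha^2\sum_i\alpha_i/\lambda_i'.$$

By (3), at most $e^{H(\nu)}$ linear conditions on $g$ therefore ensure

$$Eg(V)^2\le\nu^{-1}E|\nabla g(V)|^2. \tag{12}$$

For a separately affine $f$, define

$$q_S=E\Big[\{\partial_Sf(X)\}^2\prod_{j\in S}\varphi(W_j)^2\Big],\qquad Q_i=\sum_{|S|=i}q_S.$$

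Multiplying the law of $W$ by $\prod_{j\in S}\varphi(w_j)^2$ gives a multiple of a centred Gaussian law with covariance at most $R$. Apply (12) under this law to $g=(\partial_Sf)\circ T$, where $T=(T_1,\dots,T_d)$. This function does not depend on the coordinates in $S$. By (5),

$$q_S\le\frac{\kappa^2}\nu\sum_{j\notin S}q_{S\cup\{j\}}.$$

Impose the required conditions for all $|S|<\ell$. They define a subspace $\mathcal N$ of the separately affine functions, of codimension at most

$$D=e^{H(\nu)}\sum_{i<\ell}\binom di.$$

On $\mathcal N$ we have $Q_i\le\kappa^2(i+1)Q_{i+1}/\nu$ for $i<\ell$. By (2) and (5), $Q_\ell\le\kappa^{2\ell}Ef(Z)^2$. Hence

$$\|f\|_P^2=Q_0\le\ell!\,(\kappa^4/\nu)^\ell\,Ef(Z)^2\le e^{-\ell}Ef(Z)^2,\qquad f\in\mathcal N.$$

Every vertex of the cube has positive probability under $Z$. So $\{Ef(Z)^2\}^{1/2}$ is a Hilbert norm on the separately affine functions, and it dominates $\|f\|_P$.

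Decompose $f\in\mathcal M_0$ orthogonally in this norm. Its component in $\mathcal N$ has $L^2(P)$ norm at most $e^{-\ell/2}$. The other component lies in a unit ball of dimension at most $D$, which is covered by $(3e^{\ell/2})^D$ balls of radius $e^{-\ell/2}$. Finally, $H(\nu)\le e\kappa^4H(\ell)$ and $\log\sum_{i<\ell}\binom di\le C\ell\log(e+d/\ell)$. □

The next lemma bounds a correlation by a mutual information, as in Russo and Zou (2016).

**Lemma 4 (a lower bound for any design).** *Let $a(z)$, $z\in\{-1,1\}^d$, be unit vectors in a Hilbert space. Let $b$ be a random vector with $|b|\le1$, conditionally independent of $Z$ given $X$. Suppose that*

$$E\langle a(Z),b\rangle\ge F>0,\qquad E\langle b,v\rangle^2\le\omega|v|^2\ \text{ for all }v.$$

*Then $n_P(\delta)\ge\sigma^2F^2/(16\omega)$ for $\delta\le F^2/4$.*

**Proof.** Project $b$ on the span of the $a(z)$, which preserves the hypotheses. Let $G$ be a standard Gaussian vector in that span, and use the prior

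$$m_G(x)=E\{\mathrm{sign}\langle G,a(Z)\rangle\mid X=x,G\}\in\mathcal M_0.$$

Take $(X,Z,b)$ independent of $G$ and of the data $\mathcal D$. Then

$$E\,m_G(X)\langle G,b\rangle=\sqrt{2/\pi}\,E\langle a(Z),b\rangle\ge\sqrt{2/\pi}\,F.$$

We may assume $|\hat m|\le1$. The vector $v=E\{\hat m(X)b\mid\mathcal D\}$ then has $|v|\le\sqrt\omega$. A law with mean $\mu$ has divergence at least $|\mu|^2/2$ from the standard Gaussian. Also $I(G;\mathcal D)\le n/(2\sigma^2)$, by comparison with $m=0$. Thus

$$E\,\hat m(X)\langle G,b\rangle=E\langle E(G\mid\mathcal D),v\rangle\le\sqrt{2\omega I(G;\mathcal D)}\le\sqrt{n\omega}/\sigma.$$

Since $E\langle G,b\rangle^2\le1$, Cauchy–Schwarz shows that the square root of the Bayes risk is at least $\sqrt{2/\pi}F-\sqrt{n\omega}/\sigma$. This exceeds $F/2$ when $n\le\sigma^2F^2/(16\omega)$. □

The next two lemmas share some notation. Let $U$ be the $d\times r$ matrix of leading orthonormal eigenvectors of $R$ under (A3), or of $\mathrm{Cov}(X)$ under (A4). Put $w_j=(UU^T)_{jj}$, so that $\sum_jw_j=r$. For $\tau\ge1$, let

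$$y(x)=\sqrt{\tau/r}\,U^Tx,\qquad\zeta=y(Z)-y(X).$$

Given $X$, the vector $\zeta$ has mean zero and covariance at most $(\tau/r)I_r$. In particular, $E(|\zeta|^2\mid X)\le\tau$.

Let $\Gamma$ be the Gaussian feature map, with $\langle\Gamma(y),\Gamma(y')\rangle=e^{-|y-y'|^2/2}$, and put $a(z)=\Gamma\{y(z)\}$. The operator norm is at most the Hilbert–Schmidt norm, so in Lemma 4 one may take $\omega^2=E\langle b,b'\rangle^2$, where $b'$ is an independent copy of $b$.

**Lemma 5 (large eigenvalues).** *Under (A3) or (A4), if $\lambda_r>0$, $\tau\ge1$ and $\delta\le e^{-\tau}/16$, then*

$$\log n_P(\delta)\ge\frac14\sum_{i\le r}\log\frac{\tau\lambda_i}{C_1r}-C\tau.$$

**Proof.** We claim that there is an event $\Omega$, determined by $X$ and of probability at least $1/2$, such that the law of $U^TX$ restricted to $\Omega$ has density at most $C^r\prod_{i\le r}\lambda_i^{-1/2}$. Under (A4), this is (F3).

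Under (A3), write $W=Uv+W^\perp$, where $v\sim N\{0,\mathrm{diag}(\lambda_1,\dots,\lambda_r)\}$ is independent of $W^\perp$. Given $W^\perp$, the map $v\mapsto U^TX$ has Jacobian $U^T\mathrm{diag}\{T_j'(W_j)\}U$. This is positive definite, so the map is injective. Jensen's inequality, applied along each eigenvector of the Jacobian, and (5) give

$$\log\det\big[U^T\mathrm{diag}\{T_j'(W_j)\}U\big]\ge\sum_jw_j\log T_j'(W_j)\ge-Cr-\frac12\sum_jw_jW_j^2.$$

The claim follows by a change of variables, with $\Omega=\{\sum_jw_jW_j^2\le2r\}$.

Take $b=\Gamma\{y(X)\}1_\Omega$. Jensen's inequality gives $E\langle a(Z),b\rangle\ge e^{-\tau/2}/2$. Integrating $e^{-|y-y'|^2}$ against the density bound gives

$$E\langle b,b'\rangle^2\le\prod_{i\le r}\Big(\frac{C_1r}{\tau\lambda_i}\Big)^{1/2}.$$

Now apply Lemma 4. □

**Lemma 6 (many moderate eigenvalues).** *Under (A3), if $1\le\tau\le r\le d$, $C_1\le q\le\tau\lambda_r$ and $\delta\le c_1e^{-4\tau}$, then*

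$$\log n_P(\delta)\ge cq\log\frac r{C_1q}-C\tau.$$

**Proof.** Both Lemma 5 and this statement remain true when $C_1$ is increased, so we may use the same constant in both. We may also assume $r>C_1q$.

Write $W=W^0+\sqrt{q/\tau}\,UG$, where $G\sim N(0,I_r)$ is independent of $W^0\sim N\{0,R-(q/\tau)UU^T\}$. Put

$$y_0=E\{y(X)\mid W^0\},\qquad V=y(X)-y_0.$$

Given $W^0$, the vector $V$ is a centred $\kappa\sqrt{q/r}$-Lipschitz function of $G$. By Gaussian concentration, for every unit vector $\theta$ and integer $j\ge1$,

$$E(\langle V,\theta\rangle^{2j}\mid W^0)\le(Cjq/r)^j. \tag{13}$$

In particular, $E|V|^4\le Cq^2$. Gaussian integration by parts and (5) give

$$E\langle V,G\rangle=\sqrt{q/r}\sum_jw_jET_j'(W_j)\ge c\sqrt{qr},$$

so $E|V|^2\ge c_0q$. Let $p=\lfloor c_0q/4\rfloor$, which is at least 8 if $C_1$ is large. By the Paley–Zygmund inequality, $\Omega=\{|V|^2\ge2p\}$ has probability at least $c$.

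For each $y_0$, the correspondence

$$\Gamma(y_0+v)\longleftrightarrow\big(e^{-|v|^2/2}\,v^{\otimes j}/\sqrt{j!}\big)_{j\ge0}$$

identifies the feature space isometrically with the direct sum of the spaces of symmetric tensors. Let $b$ be $1_\Omega$ times the projection of $\Gamma\{y(X)\}$ on the even levels $j\ge p$. With $z=\langle V+\zeta,V\rangle$,

$$\langle a(Z),b\rangle=1_\Omega\,e^{-|\zeta|^2/2}\,e^{-z}\sum_{j\ge p,\ j\text{ even}}\frac{z^j}{j!}\ge0.$$

If $z\ge p$, a Poisson variable with mean $z$ is even and at least $p$ with probability bounded below by a universal constant. On $\Omega$, conditionally on $(W^0,G)$, Chebyshev's and Markov's inequalities give

$$\Pr(z<p)\le\frac{4\tau}{r|V|^2}\le\frac14,\qquad\Pr(|\zeta|^2>4\tau)\le\frac14.$$

Hence $E\langle a(Z),b\rangle\ge ce^{-2\tau}$.

Let $(b',V')$ be a copy of $(b,V)$ that is conditionally independent given $W^0$. When $b$ and $b'$ are both nonzero, the tensor expansion gives

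$$|\langle b,b'\rangle|\le\Big(\frac{|\langle V,V'\rangle|}{|V||V'|}\Big)^p\le\frac{|\langle V,V'/|V'|\rangle|^p}{(2p)^{p/2}}.$$

By (13), $E(\langle b,b'\rangle^2\mid W^0)\le(C_1q/r)^p$. So the conditional second-moment operator of $b$ has norm at most $\omega=(C_1q/r)^{p/2}$. The same bound holds after averaging over $W^0$. Lemma 4 completes the proof. □

The last lemma uses a discrete version of the Brownian transport map of Mikulincer and Shenfeld (2024). The discretization bound is of the kind used for diffusion models (Benton et al., 2024).

**Lemma 7 (entropy under bounded covariance).** *Let $Q$ have a log-concave density on $[-1,1]^d$ with covariance at most $\Lambda I_d$, where $\Lambda\ge1$. For $0<u\le1/2$,*

$$\mathcal E(\mathcal L,Q,Cu)\le\exp\{C\Lambda u^{-2}\log^3(d/u)\}.$$

**Proof.** We may assume $\Lambda\le d$. Add to $X\sim Q$ an independent vector uniform on $[-u/\sqrt d,u/\sqrt d]^d$. This preserves log-concavity and changes distances in $\mathcal L$ by at most $2u$. The covariance eigenvalues now lie between $u^2/(3d)$ and $2\Lambda$.

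After standardization, it suffices to cover the $\sqrt{2\Lambda}$-Lipschitz functions, bounded by one, of an isotropic log-concave vector $\xi$ with $|\xi|\le\rho=\lceil7d/u\rceil$.

*A Gaussian representation.* Put $\Theta_s=s\xi+B_s$. Let $\mu(s,y)$ and $A(s,y)$ be the mean and covariance of $\xi$ given $\Theta_s=y$. The conditional law is that of $\xi$ tilted by $\exp(\langle y,x\rangle-s|x|^2/2)$. So $\nabla_y\mu=A$, and the Brascamp–Lieb inequality and the bound on $|\xi|$ give

$$\|A(s,y)\|_{op}\le\min(1/s,\rho^2).$$

In its own filtration, $\Theta$ is a Brownian motion with drift $\mu_s=\mu(s,\Theta_s)$, and $\mu_s$ is a martingale.

Let $\Delta=1/(d\rho^4)$ and $M=d\rho^6$, so that $M\Delta=\rho^2$. With independent $G_l\sim N(0,I_d)$, define

$$\hat\Theta_0=0,\qquad\hat\Theta_{l+1}=\hat\Theta_l+\Delta\mu(l\Delta,\hat\Theta_l)+\sqrt\Delta\,G_{l+1}.$$

By Girsanov's theorem and the orthogonality of martingale increments, the divergence of $(\Theta_{l\Delta})_{l\le M}$ from $(\hat\Theta_l)_{l\le M}$ is at most

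$$\frac12\sum_{l<M}\int_{l\Delta}^{(l+1)\Delta}E|\mu_s-\mu_{l\Delta}|^2\,ds\le\frac{\Delta d}2.$$

Their total variation distance is therefore at most $\rho^{-2}$. Moreover,

$$2\Lambda\,E|\Theta_{\rho^2}/\rho^2-\xi|^2=2\Lambda d/\rho^2\le u^2.$$

Thus replacing $\xi$ by $\hat\xi=\hat\Theta_M/\rho^2$ changes all distances in our class by at most $Cu$.

*The derivative of the representation.* The derivative of $\hat\xi$ with respect to $G_l$ has norm at most

$$\frac{\sqrt\Delta}{M\Delta}\prod_{i=l}^{M-1}\{1+\Delta\|A(i\Delta,\hat\Theta_i)\|_{op}\}.$$

Each factor is at most $1+1/i$, and $\prod_{i=l}^{M-1}(1+1/i)=M/l$.

Suppose that, for some $s_*\le1$, we have $\|A(i\Delta,\hat\Theta_i)\|_{op}\le1/s_*$ whenever $i\Delta<s_*$. The factors with $0<i\Delta<s_*$ then have product at most $e$. The displayed norm is at most $e\sqrt\Delta/\max(l\Delta,s_*)$. Summing squares, the full Jacobian satisfies

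$$\|D\hat\xi\|_{op}^2\le2e^2/s_*.$$

The choice $s_*=\rho^{-2}$ is always valid. By (F2), a union bound over the $M$ times and the total variation bound, the choice $s_*=1/(C\log^2\rho)$ is valid outside an event of probability at most $2\rho^{-2}$. Consequently,

$$E\|D\hat\xi\|_{op}^2\le C\log^2\rho.$$

*Counting.* For every $f$ in our class, $f(\hat\xi)$ is a function of $Md$ standard normal variables. It is bounded by one, and its expected squared gradient is at most $C\Lambda\log^2\rho$. By the Hermite expansion, it lies within $u$ of its projection on the polynomials of degree at most $p=\lceil C\Lambda u^{-2}\log^2\rho\rceil$.

That space has dimension $D\le(Md+1)^p$, and its unit ball is covered by $(3/u)^D$ balls of radius $u$. Since $\log(Md+1)\le C\log(d/u)$, the result follows. □
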